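\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}[lemma]{Remark}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{remark}
\newtheorem{example}[lemma]{Example}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\relu}{ReLU}
\newcommand{\real}{\mathbb{R}}
\newcommand{\dualp}[1]{\left\langle #1 \right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\class}{\mathcal{F}}

\begin{document}

\title{A Jackson Theorem for Deep Networks and the Cost of Matching $r^\theta$ Initializations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  If each of the $\theta$ neurons of a layer is guessed $r$ times, the guesses can be combined into $r^\theta$ networks. Welper asked whether gradient descent on an enlarged network can reach the training error of the best combination without trying them all. We study this question for arbitrary data, bounded neurons, convex Lipschitz losses and downstream networks of path norm $\Lambda$. For $\tanh$, sine and similar activations, and any depth, gradient descent on a convex relaxation comes within $O(\epsilon)$ of the best combination at cost $(r\theta)^{O(\Lambda/\epsilon)}$. For fixed $\epsilon$ and a bounded product of Frobenius norms, the exponent is $O(\sqrt{\theta})$. Over this class of activations, and for fixed $\epsilon$, the order of the exponent is optimal for statistical query methods.

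  The main step is an approximation theorem that does not depend on dimension, width or depth: on the cube, each such network is within $\Lambda/(T+1)$ of a polynomial of degree $T$. For ReLU networks the degree grows by a doubly logarithmic factor per layer. The same method shows that $\tanh$ and sigmoid networks on the unit ball, with fixed depth and bounded norms, can be learned agnostically in polynomial time.
\end{abstract}

\section{Introduction}

Wide neural networks are often easier to train than narrow ones, even if they are too small to interpolate the data. Welper \cite{Welper2020} proposed a combinatorial explanation. A layer that is widened from $\theta$ to $r\theta$ neurons holds $r$ guesses for each original neuron, and thus $r^\theta$ versions of the narrow network. If training can choose well among them, a moderate increase in size is worth exponentially many restarts. He proved a gain of this type for a model problem in compressed sensing, where the guesses enter linearly, see also \cite{Welper2021}. For neural networks the guesses pass through further nonlinear layers, and he left open how much of the gain gradient descent can realize.

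In this article we answer the question in terms of the path norm $\Lambda$ \cite{NeyshaburTomiokaSrebro2015} of these downstream layers. We assume that the guessed neurons take values in $[-1,1]$ and that the loss is convex and Lipschitz. The data and the guesses are otherwise arbitrary. We attach selector variables to products of up to $T$ guessed neurons and train them by gradient descent. For a class of smooth activations that contains $\tanh$, the logistic function and the sine, the order $T = \Lambda/\epsilon$ suffices to match the best combination up to $3\epsilon$, at any depth. This remains true if every combination may choose its own best downstream network.

For fixed $\epsilon$, the cost is $r^{o(\theta)}$ whenever $\Lambda = o(\theta)$. In particular, it is $(r\theta)^{O(\sqrt\theta)}$ if the product of the Frobenius norms is bounded. Over this class of activations, a parity example gives a matching lower bound for statistical query methods, which include gradient descent with inexact gradients.

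These results rest on a bound for the polynomial degree of deep networks. For one sigmoid neuron, polynomial approximation gives an agnostic learning algorithm whose running time is exponential in the weight norm, up to logarithms \cite{ShalevShwartzShamirSridharan2011}. The known extensions to $L$ hidden layers compose expansions of the activations \cite{ZhangLeeJordan2016,GoelKanadeKlivansThaler2017}. The degrees of the layers then multiply. Even for fixed norms, this leads to degree $\epsilon^{-L}$ for ReLU and $\log^L(1/\epsilon)$ for sigmoid networks, and the running time is exponential in the degree. Polynomial time is known for a layer of sigmoids followed by one monotone neuron, if the network is the conditional mean of the labels \cite{GoelKlivans2019}. Multivariate Jackson theorems \cite{NewmanShapiro1964} avoid the composition, but their degree grows at least linearly in $\theta$, which is no better than exhaustive search.

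We show that the degrees need not multiply. Degree $\Lambda/\epsilon$ suffices for the smooth activations above. For ReLU networks we lose a factor $O(\log\log(L\Lambda/\epsilon))$ per layer. For $\tanh$ and logistic networks whose nodes all have path norm at most $\Lambda$, degree $O(L \Lambda \log(1/\epsilon))$ suffices. Thus deep networks obey nearly the same bounds as a single neuron of the same norm.

The proof does not construct the polynomial. A dual certificate for the approximation error defines an operator $X$ that measures polynomial degree, and we follow the commutators with $X$ through the network. Several ingredients have precedents. Belovs \cite{Belovs2023} uses the degree filtration of a dual polynomial to pass from the polynomial method to the quantum adversary method, and commutators with a degree operator appear in \cite{AaronsonEtAl2021}. The lossless composition of the adversary bound, which controls the approximate degree of Boolean formulas \cite{Reichardt2011}, is the discrete model for our result. The chain rules for commutators, including the doubly logarithmic one for the absolute value, come from the theory of operator Lipschitz functions \cite{AleksandrovPeller2011,AleksandrovPeller2016}. The exponential weights are those of Combes and Thomas \cite{CombesThomas1973}. We prove the versions that we need.

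The paper is organized as follows. Section \ref{sec:relaxation} introduces the selection problem and its relaxation. Section \ref{sec:application} states, discusses and proves the main results. The appendix contains a standard estimate for gradient descent and the lower bound.

\section{A Higher Order Relaxation}
\label{sec:relaxation}

\subsection{Block Selection}

Let $(u,y)$ be an input and its label, drawn from an arbitrary distribution. For a predictor $h$, define
\[
  \loss(h) := \E \, \ell(h(u), y),
\]
where $\ell$ is convex and $1$-Lipschitz in its first argument and $\E|\ell(0,y)| < \infty$. For the uniform distribution on a data set, this is the training error.

For each block $l = 1, \dots, \theta$ we are given $r \ge 2$ guesses $f^l_1, \dots, f^l_r$, which are functions of $u$ with values in $[-1,1]$. They may be randomly initialized neurons, or neurons from $r$ earlier training runs. For $k \in \{1, \dots, r\}^\theta$ we write $f_k := (f^1_{k_1}, \dots, f^\theta_{k_\theta})$. Given a class $\class$ of downstream networks $F: [-1,1]^\theta \to \real$, we want to compete with
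\begin{equation}
  \operatorname{OPT} := \min_{k} \inf_{F \in \class} \loss(F \circ f_k).
  \label{eq:selection}
\end{equation}
If $\class$ has one element, this is the block selection problem of \cite[Section 2.2]{Welper2020}.

\subsection{Downstream Networks}

A network is a finite directed acyclic graph with input nodes $g_l(a) = a_l$, $l = 1, \dots, \theta$, hidden nodes
\begin{align*}
  g_v & = \sigma_v(h_v), &
  h_v & = b_v + \sum_{v' \to v} w_{vv'} g_{v'}
\end{align*}
and an affine output node $F = h_{out}$. Skip connections are allowed. The \emph{depth} $d(v)$ of a node is the largest number of hidden nodes on a path that ends in $v$, including $v$ if it is hidden. Its \emph{path norm} is defined by
\begin{align*}
  P_l & := 1 \text{ for the inputs}, &
  P_v & := \sum_{v' \to v} |w_{vv'}| P_{v'}.
\end{align*}
The depth and the path norm of $F$ are those of the output node. The biases do not enter the path norm.

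We call an activation $\sigma: \real \to \real$ \emph{admissible} if there is a complex measure $\mu$ with
\begin{align}
  \sigma'(s) & = \int_\real e^{i \lambda s} \, d\mu(\lambda), &
  |\mu|(\real) & \le 1,
  \label{eq:admissible}
\end{align}
and \emph{strongly admissible} if in addition $\int e^{|\lambda|} \, d|\mu| \le e^2$. Admissible activations are $1$-Lipschitz.

\begin{example}
  The identity and the sine are strongly admissible, and $\arctan$ is admissible. The classical formula
  \begin{equation}
    \tanh s = \int_0^\infty \frac{\sin(\lambda s)}{\sinh(\pi \lambda/2)} \, d\lambda
    \label{eq:tanh}
  \end{equation}
  shows that $\tanh$ satisfies \eqref{eq:admissible} with a symmetric probability measure. Since $\int e^{|\lambda|} d\mu \le 2 \int \cosh \lambda \, d\mu = 2/\cos^2(1) < e^2$, it is strongly admissible. Hence so is the logistic function $(1 + \tanh(s/2))/2$.
\end{example}

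\begin{example}
  \label{example:frobenius}
  Consider a layered network with weight matrices $W_0, \dots, W_L$, and let $|W_j|$ be their entry-wise absolute values. Then
  \[
    P_{out} = |W_L| \cdots |W_0| \, (1, \dots, 1)^T \le \sqrt{\theta} \prod_{j=0}^L \|W_j\|_F.
  \]
  The size $\sqrt\theta$ already occurs for one downstream neuron with weights $\pm \theta^{-1/2}$.
\end{example}

\subsection{The Relaxed Problem}

Fix an order $T$ and let $C_j$ be the Chebyshev polynomial of degree $j$. For every multi-index $\alpha \in \mathbb{N}_0^\theta$ with $|\alpha| \le T$, and every choice of one guess $k_l$ for each $l \in \supp \alpha$, we add the product neuron
\[
  \phi_{\alpha,k}(u) := \prod_{l \in \supp \alpha} C_{\alpha_l}\left(f^l_{k_l}(u)\right) \in [-1,1].
\]
These neurons form a layer $\phi$ of width
\begin{equation}
  M \le \binom{\theta+T}{T} r^T.
  \label{eq:width}
\end{equation}
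A final linear layer holds the selector variables $z \in \real^M$, which leads to the convex problem
\begin{equation}
  \min_{\|z\|_2 \le \rho} \loss\left( \dualp{z, \phi} \right).
  \label{eq:relaxed}
\end{equation}
For $T=1$ there is a bias and one selector for each guess. For larger $T$, the products take over the role of the downstream network.

\section{Application to Deep Networks}
\label{sec:application}

\subsection{Main Results}

The relaxation is justified by the following approximation theorem.

\begin{theorem}
  \label{th:jackson}
  Let $\Lambda \ge 1$, $L \ge 1$ and $0 < \epsilon \le 1$. Let the network $F$ and the degree $T$ be as in one of the following cases.
  \begin{enumerate}
    \item $F$ has admissible activations, path norm at most $\Lambda$ and any depth, and
    \[
      T = \lfloor \Lambda/\epsilon \rfloor.
    \]
    \item $F$ has strongly admissible activations and depth at most $L$, all of its nodes have path norm at most $\Lambda$, and
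    \[
      T = \lfloor 18 L \Lambda \ln(1 + 1/\epsilon) \rfloor.
    \]
    \item $F$ has ReLU activations, depth at most $L$ and path norm at most $\Lambda$, and
    \begin{align*}
      T & = \lfloor 2 \gamma^L \Lambda/\epsilon \rfloor, &
      \gamma & := 1 + \ln \ln (8 + 4L\Lambda/\epsilon).
    \end{align*}
  \end{enumerate}
  Then there is a polynomial $q$ of total degree at most $T$ with $|F - q| \le \epsilon$ on $[-1,1]^\theta$.
\end{theorem}

For the next two results, fix one of the three cases together with its degree $T$. Let $\class$ consist of all networks of this case with $|F(0)| \le \Lambda$.

\begin{theorem}
  \label{th:selection}
  Let $\rho = 3 \Lambda 2^{T/2}$ and $n = \lceil 4 \rho^2 M/\epsilon^2 \rceil$. Apply $n$ steps of projected gradient descent to \eqref{eq:relaxed}, with initial value $0$ and step size $\rho/(2\sqrt{Mn})$. In each step, use either the subgradient at one fresh sample, or the full subgradient with an arbitrary error of at most $\epsilon/(2 \rho \sqrt{M})$ per coordinate. Then, for every data distribution and all guesses, the average $\bar{z}$ of the iterates satisfies
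  \[
    \E \, \loss(\dualp{\bar{z}, \phi}) \le \operatorname{OPT} + 3 \epsilon.
  \]
\end{theorem}

The full problem in \cite{Welper2020} also optimizes the guessed weights. For inputs in the unit ball, we can compete with the global optimum over all weights.

\begin{theorem}
  \label{th:all-weights}
  Assume that $u \in \real^d$ and $\|u\|_2 \le 1$. From $n = \lceil 18 \, \theta \Lambda^2 (T+1) 12^T/\epsilon^2 \rceil$ samples, with $n$ subgradient evaluations of $\ell$ and $O(n^2(d+T))$ arithmetic operations, stochastic gradient descent with a polynomial kernel finds a predictor $h$ with
  \[
    \E \, \loss(h) \le \inf_{\|x^1\|_2, \dots, \|x^\theta\|_2 \le 1} \; \inf_{F \in \class} \loss\left( u \mapsto F(x^1 \cdot u, \dots, x^\theta \cdot u) \right) + 2\epsilon.
  \]
\end{theorem}

Every layered network with $\theta$ neurons in its first layer has this form, once the row norms of the first weight matrix are moved into $F$. The path norm of $F$ is then at most $\prod_j \|W_j\|_F$, and that of every node is at most $\prod_j \max\{1, \|W_j\|_F\}$.

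In the first case, the running time is $\operatorname{poly}(d, \theta) \, 2^{O(\Lambda/\epsilon)}$ at any depth. In the second, it is $\operatorname{poly}(d, \theta) \, (2/\epsilon)^{O(L\Lambda)}$, which is polynomial for fixed depth and norms. For ReLU networks of fixed depth and norms, the exponent is $\epsilon^{-1-o(1)}$, compared to $\epsilon^{-L}$ by composition.

\subsection{Comparison of Costs}

Let us compare Theorem \ref{th:selection} with the $r^\theta$ trials of exhaustive search. In all three cases $\Lambda/\epsilon \le 2^{O(T)}$, so that the number $nM$ of gradient coordinates is $M^2 2^{O(T)}$. It does not depend on the size of the data set. By \eqref{eq:width}, it is $r^{o(\theta)}$ if $T = o(\theta)$, and then the gain over exhaustive search is $r^{\theta - o(\theta)}$.

For a sharper statement, consider the first case with fixed $\epsilon \le 1/6$ and $2 \le \Lambda \le \theta$. Then \eqref{eq:width} gives $M \le (2e \, r\theta/\Lambda)^T$. Conversely, Proposition \ref{prop:hardness} with $t = \lfloor 2\Lambda/\pi \rfloor$ bounds the cost $Q/\tau^2$ of every method that uses $Q$ statistical queries of tolerance $\tau$. Our method with inexact full gradients is of this type, and hence the optimal cost is
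\[
  \left( \frac{r\theta}{\Lambda} \right)^{\Theta(\Lambda)}.
\]
At the scale $\Lambda \sim \sqrt\theta$ of Example \ref{example:frobenius}, this is $(r\theta)^{\Theta(\sqrt\theta)}$. Almost all of the gain can then be realized, but polynomially many queries of inverse polynomial tolerance are not enough. For $\Lambda \ge \pi\theta/2$, the lower bound is of order $r^\theta$ and no gain is left.

\begin{remark}
  The results have the following limits. The enlarged network is bigger than the one in \cite{Welper2020}, and the trained predictor need not be one of the $r^\theta$ combinations. We make no claim about gradient descent on the non-convex objective of that paper. Our bounds use path norms and not spectral norms, so they give no gain for deep downstream networks with dense Gaussian weights of variance $1/\theta$. Finally, the matching lower bound uses the sine activation. For ReLU, we only prove a lower bound with exponent of order $\sqrt\Lambda$.
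\end{remark}

\subsection{Proof of Theorem \ref{th:jackson}}

We first construct the degree operator and then treat the three cases in turn.

\subsubsection{Notations and Setup}
\label{sec:setup}

Let $F$ be continuous on the cube. It suffices to bound
\[
  E := \min_{\deg q \le T} \max_{a \in \Omega} |F(a) - q(a)|
\]
uniformly over all finite sets $\Omega \subset [-1,1]^\theta$. Indeed, take increasing finite sets with dense union, where the first one is a grid with $T+1$ points per axis. The best approximations are bounded on this grid, which determines them. Hence a subsequence converges, and its limit obeys the bound on the entire cube.

Fix $\Omega$ and assume that $E > 0$. By linear programming duality, there is $\nu: \Omega \to \real$ with
\begin{align*}
  \sum_{a} |\nu(a)| & = 1, &
  \sum_a \nu(a) F(a) & = E, &
  \sum_a \nu(a) q(a) & = 0 \text{ for } \deg q \le T.
\end{align*}
Let $\mathcal{H}$ be the space of complex functions on $\supp \nu$ with inner product $\dualp{g,h} = \sum_a |\nu(a)| \overline{g(a)} h(a)$. For a function $h$, let $M_h$ be multiplication by $h$ on $\mathcal{H}$. Its operator norm is at most $\sup |h|$, and it is self-adjoint if $h$ is real.

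Let $V_j \subset \mathcal{H}$ consist of the restrictions of polynomials of degree at most $j$, and set $V_{-1} = \{0\}$. For $0 \le j \le T$, let $\Pi_j$ be the orthogonal projection onto $V_j \cap V_{j-1}^\perp$, and let $\Pi_{T+1}$ be the one onto $V_T^\perp$. These projections are mutually orthogonal and sum to the identity. We define the \emph{degree operator}
\[
  X := \sum_{j=0}^{T+1} j \, \Pi_j.
\]
The constant function $1$ and the function $\chi := \sign \nu$ are unit vectors, with $1 \in V_0$ and $\chi \perp V_T$. Therefore
\begin{align}
  X 1 & = 0, &
  X \chi & = (T+1) \chi, &
  \dualp{\chi, M_F 1} & = E.
  \label{eq:eigenvectors}
\end{align}
We measure the regularity of a function by the seminorms
\begin{align*}
  |h|_X & := \|X M_h - M_h X\|, &
  |h|_{\tau} & := \|e^{\tau X} M_h e^{-\tau X} - M_h\|,
\end{align*}
where $0 < \tau \le 1$. Both vanish on constants. The next two lemmas show that they control the error at the output and are small at the inputs.

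\begin{lemma}
  \label{lemma:output}
  We have $(T+1) E \le |F|_X$ and $\left(e^{\tau(T+1)} - 1\right) E \le |F|_\tau$.
\end{lemma}

\begin{proof}
  Since $X$ is self-adjoint, \eqref{eq:eigenvectors} yields
  \begin{align*}
    \dualp{\chi, (X M_F - M_F X) 1} & = (T+1) E, \\
    \dualp{\chi, (e^{\tau X} M_F e^{-\tau X} - M_F) 1} & = \left(e^{\tau(T+1)} - 1\right) E. \qedhere
  \end{align*}
\end{proof}

\begin{lemma}
  \label{lemma:input}
  Each coordinate function satisfies $|a_l|_X \le 1$ and $|a_l|_\tau \le 3\tau$.
\end{lemma}

\begin{proof}
  The operator $A := M_{a_l}$ is self-adjoint, has norm at most one and maps $V_j$ into $V_{j+1}$. Hence $\Pi_i A \Pi_j = 0$ for $i \ge j+2$, and by symmetry also for $j \ge i+2$. It follows that $A = A_- + A_0 + A_+$ with
  \begin{align*}
    A_0 & := \sum_{j=0}^{T+1} \Pi_j A \Pi_j, &
    A_+ & := \sum_{j=0}^T \Pi_{j+1} A \Pi_j, &
    A_- & := A_+^*.
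  \end{align*}
  The summands of $A_+$ act on orthogonal subspaces and have orthogonal ranges, so that $\|A_\pm\| \le 1$. For every complex $\zeta$ we have
  \[
    A(\zeta) := e^{\zeta X} A e^{-\zeta X} = e^{-\zeta} A_- + A_0 + e^{\zeta} A_+.
  \]
  This gives $|a_l|_\tau \le 2 \sinh \tau \le 3\tau$. Moreover,
  \[
    XA - AX = A_+ - A_- = \frac{A(i\pi/2) - A(-i\pi/2)}{2i},
  \]
  and both $A(\pm i\pi/2)$ are unitarily equivalent to $A$. Thus $|a_l|_X \le 1$.
\end{proof}

\subsubsection{Commutator Estimates}

\begin{lemma}
  \label{lemma:chain}
  Let $h$ be a real function. Assume that for all $s \ne t$ in its range,
  \begin{align*}
    \frac{\sigma(t) - \sigma(s)}{t-s} & = \int \alpha_\omega(s) \beta_\omega(t) \, dm(\omega), &
    \int \sup|\alpha_\omega| \, \sup|\beta_\omega| \, d|m|(\omega) & \le \kappa,
  \end{align*}
  where $m$ is a positive or complex measure and the suprema are taken over the range of $h$. Then $|\sigma(h)|_X \le \kappa |h|_X$. For admissible $\sigma$, this holds with $\kappa = 1$.
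\end{lemma}

\begin{proof}
  In the basis of normalized point indicators, $X M_h - M_h X$ has the entries $X_{ab} (h(b) - h(a))$. By comparing entries, we find
  \[
    X M_{\sigma(h)} - M_{\sigma(h)} X = \int M_{\alpha_\omega(h)} \left(X M_h - M_h X\right) M_{\beta_\omega(h)} \, dm(\omega),
  \]
  and the triangle inequality proves the first claim. For admissible $\sigma$, use
  \[
    \frac{\sigma(t) - \sigma(s)}{t-s} = \int_0^1 \int_\real e^{i \lambda (1-p) s} \, e^{i \lambda p t} \, d\mu(\lambda) \, dp. \qedhere
  \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:jackson}, first case]
  We show $|g_v|_X \le P_v$ by induction along the graph. For the inputs, this is Lemma \ref{lemma:input}. For a hidden node, Lemma \ref{lemma:chain} gives
  \[
    |g_v|_X \le |h_v|_X \le \sum_{v' \to v} |w_{vv'}| \, |g_{v'}|_X \le P_v.
  \]
  Likewise $|F|_X \le \Lambda$, and Lemma \ref{lemma:output} yields $E \le \Lambda/(T+1) \le \epsilon$.
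\end{proof}

The bound $\Lambda/(T+1)$ is sharp up to the factor $2/\pi$. For $\lambda = (T+1)\pi/2$, the neuron $(\Lambda/\lambda) \cos(\lambda(a_1+1))$ equioscillates at $T+2$ points, so that its approximation error is $\Lambda/\lambda$.

\subsubsection{Exponential Estimates}

\begin{lemma}
  \label{lemma:exponential}
  If $\sigma$ is strongly admissible and $h$ is real with $\Delta := |h|_\tau \le 1$, then $|\sigma(h)|_\tau \le \Delta e^{2\Delta}$.
\end{lemma}

\begin{proof}
  Let $H := M_h$ and $K := e^{\tau X} H e^{-\tau X} - H$, so that $\|K\| = \Delta$. Integrating \eqref{eq:admissible} gives $\sigma(s) = \sigma(0) + \int (e^{i\lambda s} - 1)/(i \lambda) \, d\mu(\lambda)$, with the integrand extended continuously to $\lambda = 0$. Therefore
  \[
    e^{\tau X} M_{\sigma(h)} e^{-\tau X} - M_{\sigma(h)} = \int \frac{e^{i \lambda (H+K)} - e^{i \lambda H}}{i\lambda} \, d\mu(\lambda).
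  \]
  The operator $Y(\lambda) := e^{-i\lambda H} e^{i \lambda(H+K)}$ solves $Y' = i e^{-i\lambda H} K e^{i \lambda H} Y$ with $Y(0) = I$. Since $e^{i \lambda H}$ is unitary, Gronwall's inequality implies
  \[
    \|e^{i \lambda (H+K)} - e^{i \lambda H}\| = \|Y(\lambda) - I\| \le e^{|\lambda| \Delta} - 1 \le |\lambda| \Delta e^{|\lambda| \Delta}.
  \]
  By H\"older's inequality, we conclude that
  \[
    |\sigma(h)|_\tau \le \Delta \int e^{|\lambda| \Delta} \, d|\mu| \le \Delta \, |\mu|(\real)^{1-\Delta} \left( \int e^{|\lambda|} \, d|\mu| \right)^\Delta \le \Delta e^{2\Delta}. \qedhere
  \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:jackson}, second case]
  Let $\tau = 1/(18 L \Lambda)$. We claim that
  \[
    |g_v|_\tau \le 3 \tau P_v \, e^{d(v)/L}.
  \]
  For the inputs, this is Lemma \ref{lemma:input}. For a hidden node, the induction hypothesis gives
  \[
    |h_v|_\tau \le 3 \tau P_v \, e^{(d(v)-1)/L} \le 3 e \tau \Lambda \le \frac{1}{2L}.
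  \]
  By Lemma \ref{lemma:exponential}, the activation adds a factor of at most $e^{1/L}$, which proves the claim. At the output we obtain $|F|_\tau \le 3e\tau\Lambda \le 1$. Since $\tau(T+1) \ge \ln(1+1/\epsilon)$, Lemma \ref{lemma:output} yields $E \le \epsilon$.
\end{proof}

\subsubsection{ReLU Networks}

The ReLU is not admissible, so we replace it by
\[
  \sigma_\delta(s) := \frac{s + \sqrt{s^2 + \delta^2}}{2}, \qquad \delta > 0.
\]
This function is $1$-Lipschitz and differs from the ReLU by at most $\delta/2$.

\begin{lemma}
  \label{lemma:relu}
  If $B \ge 2$ and $h$ is real with $|h| \le \delta \sinh B$, then
  \[
    |\sigma_\delta(h)|_X \le (1 + \ln B) \, |h|_X.
  \]
\end{lemma}

\begin{proof}
  For $s = \delta \sinh \alpha$ and $t = \delta \sinh \beta$ with $|\alpha|, |\beta| \le B$ and $s \ne t$, we have
  \[
    \frac{\sigma_\delta(t) - \sigma_\delta(s)}{t-s}
    = \frac12 + \frac12 \, \frac{\sinh \alpha + \sinh \beta}{\cosh \alpha + \cosh \beta}
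    = \frac12 + \frac12 \tanh \frac{\alpha + \beta}{2}.
  \]
  By \eqref{eq:tanh}, the last term separates as
  \[
    \tanh \frac{\alpha+\beta}{2} = \int_0^\infty \frac{\sin \frac{\lambda\alpha}{2} \cos \frac{\lambda\beta}{2} + \cos \frac{\lambda\alpha}{2} \sin \frac{\lambda\beta}{2}}{\sinh(\pi\lambda/2)} \, d\lambda.
  \]
  Each sine is bounded by $\min\{1, \lambda B/2\}$. Hence Lemma \ref{lemma:chain} applies with
  \[
    \kappa = \frac12 + \int_0^\infty \frac{\min\{1, \lambda B/2\}}{\sinh(\pi \lambda/2)} \, d\lambda
    \le \frac12 + \frac{2}{\pi} \left( 1 + \ln \frac{B}{2} + \ln \coth \frac{\pi}{4} \right)
    \le 1 + \ln B.
  \]
  Here we have split the integral at $2/B$ and $1$, used $\sinh x \ge x$ on the first two pieces, and used $\ln \coth(\pi/4) < 0.43$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:jackson}, third case]
  Let $\eta := \epsilon/(L\Lambda)$ and $B := \ln(8 + 4/\eta)$. Then $B \ge 2$, $\sinh B \ge 2/\eta$ and $\gamma = 1 + \ln B$. We construct a network $\tilde{F}$ with the same weights and biases, by choosing $1$-Lipschitz activations node by node. At each stage, the pre-activation $\tilde{h}_v$ varies by at most $2P_v$ over the cube.
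  \begin{enumerate}
    \item If $\tilde{h}_v \ge 0$ on the cube, or $\tilde{h}_v \le 0$ on the cube, we keep the ReLU. Then $\tilde{g}_v$ equals $\tilde{h}_v$ or $0$.
    \item Otherwise $P_v > 0$ and $|\tilde{h}_v| \le 2 P_v$, and we use $\sigma_\delta$ with $\delta = \eta P_v$. Then $|\tilde{h}_v| \le \delta \sinh B$.
  \end{enumerate}
  In both cases $|\tilde{g}_v - g_v| \le |\tilde{h}_v - h_v| + \eta P_v/2$. By induction $|\tilde{g}_v - g_v| \le d(v) \eta P_v/2$, and thus $|\tilde{F} - F| \le L \eta \Lambda/2 = \epsilon/2$ on the cube.

  We now apply Section \ref{sec:setup} to $\tilde{F}$. By Lemma \ref{lemma:relu}, every hidden node satisfies $|\tilde{g}_v|_X \le \gamma |\tilde{h}_v|_X$. Induction gives $|\tilde{g}_v|_X \le \gamma^{d(v)} P_v$ and $|\tilde{F}|_X \le \gamma^L \Lambda$. By Lemma \ref{lemma:output}, $\tilde{F}$ is within $\gamma^L \Lambda/(T+1) \le \epsilon/2$ of a polynomial of degree at most $T$, which completes the proof.
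\end{proof}

\subsection{Proof of Theorems \ref{th:selection} and \ref{th:all-weights}}

Let $F \in \class$ and let $q$ be the polynomial from Theorem \ref{th:jackson}. All activations are $1$-Lipschitz, so that $|F - F(0)| \le \Lambda$ and hence $|q| \le 3\Lambda$ on the cube. Replacing $F$ by $q$ changes the loss by at most $\epsilon$. It remains to bound the coefficients of $q$.

\begin{proof}[Proof of Theorem \ref{th:selection}]
  Expand $q(a) = \sum_{|\alpha| \le T} c_\alpha \prod_l C_{\alpha_l}(a_l)$. Parseval's identity for the product of the arcsine measures gives
  \[
    2^{-T} \sum_\alpha c_\alpha^2 \le \sum_\alpha 2^{-|\supp \alpha|} c_\alpha^2 \le 9 \Lambda^2,
  \]
  so that $\|c\|_2 \le \rho$. Given a combination $k$, assign $c_\alpha$ to the product neuron that has index $\alpha$ and uses the guesses of $k$, and set all other selectors to zero. The resulting $z$ satisfies $\|z\|_2 \le \rho$ and $\dualp{z, \phi} = q \circ f_k$. Thus the value of \eqref{eq:relaxed} is at most $\operatorname{OPT} + \epsilon$.

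  Every coordinate of the subgradient at a sample lies in $[-1,1]$. For both types of steps, Lemma \ref{lemma:descent} therefore applies with $\Gamma = 2\sqrt{M}$ and $\delta = \epsilon/(2\rho)$. It bounds the optimization error by $2\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:all-weights}]
  Let $q_j$ be the homogeneous part of $q$ of degree $j$. By Bernstein's lemma, a univariate polynomial of degree at most $T$ that is bounded by one on $[-1,1]$ is bounded by $(1+\sqrt2)^T$ on the complex unit disc. By Cauchy's estimate, so are its coefficients. Applied to $t \mapsto q(ta)$, this shows that
  \[
    |q_j(a)| \le 3 \Lambda (1+\sqrt2)^T \|a\|_\infty^j, \qquad a \in \real^\theta.
  \]
  Fix $x^1, \dots, x^\theta$ in the unit ball and write $q_j(x^1 \cdot u, \dots, x^\theta \cdot u) = \dualp{S_j, u^{\otimes j}}$ with a symmetric tensor $S_j$. For a standard Gaussian vector $\xi$, the component of $\dualp{S_j, \xi^{\otimes j}}$ in the Hermite polynomials of degree $j$ has second moment $j! \, \|S_j\|_2^2$. Therefore
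  \[
    j! \, \|S_j\|_2^2
    \le 9 \Lambda^2 (1+\sqrt2)^{2T} \sum_{l=1}^\theta \E \, |x^l \cdot \xi|^{2j}
    \le 9 \Lambda^2 (1+\sqrt2)^{2T} \, \theta \, 2^j j!.
  \]
  Summing over $j \le T$ gives $\sum_j \|S_j\|_2^2 \le 18 \, \theta \Lambda^2 12^T =: \rho^2$.

  We apply Lemma \ref{lemma:descent} to linear predictors in the features $\Phi(u) = (u^{\otimes j})_{j \le T}$, with one fresh sample per step, $\Gamma = \sqrt{T+1}$ and $\delta = 0$. The optimization error is at most $\epsilon$. All iterates are linear combinations of the features of the samples, and $\dualp{\Phi(u), \Phi(u')} = \sum_{j \le T} (u \cdot u')^j$. If the norm of the iterate is updated recursively, one step takes $O(n(d+T))$ operations.
\end{proof}

\appendix

\section{Appendix}

\subsection{Projected Gradient Descent}

The following estimate is standard.

\begin{lemma}
  \label{lemma:descent}
  Let $J$ be a convex function on a Euclidean space. Let $z_1 = 0$ and let $z_{t+1}$ be the projection of $z_t - \beta G_t$ onto the ball of radius $\rho$, where $\beta = \rho/(\Gamma \sqrt{n})$. Assume that $\|G_t\|_2 \le \Gamma$, and that the expectation of $G_t$ given the past is within distance $\delta$ of a subgradient of $J$ at $z_t$. Then, for every $\|z\|_2 \le \rho$, the average $\bar{z}$ of $z_1, \dots, z_n$ satisfies
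  \[
    \E \, J(\bar{z}) \le J(z) + \rho \Gamma/\sqrt{n} + 2 \rho \delta.
  \]
\end{lemma}

\begin{proof}
  We have $\|z_{t+1} - z\|_2^2 \le \|z_t - z\|_2^2 - 2\beta \dualp{G_t, z_t - z} + \beta^2 \Gamma^2$. Summation over $t$ gives $\frac1n \sum_t \dualp{G_t, z_t - z} \le \rho\Gamma/\sqrt{n}$. On the other hand, $\E \dualp{G_t, z_t - z} \ge \E \, J(z_t) - J(z) - 2\rho\delta$. The claim follows from Jensen's inequality.
\end{proof}

\subsection{Statistical Query Hardness}

A statistical query of tolerance $\tau$ is a function $g(u,y)$ with values in $[-1,1]$. It is answered by any number within $\tau$ of $\E \, g(u,y)$. Each coordinate of a bounded and inexactly computed gradient is such a query, whatever the architecture. The next result is the classical parity argument \cite{Kearns1998,BlumEtAl1994}, where we keep track of the path norm.

\begin{proposition}
  \label{prop:hardness}
  Let $1 \le t \le \theta$, let $u$ be uniform on $\{-1,1\}^{\theta \times r}$, and let $f^l_k(u) = u_{l,k}$ and $\ell(s,y) = |s-y|$. There are $D = \binom{\theta}{t} r^t$ label functions with the following properties.
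  \begin{enumerate}
    \item Each of them is fitted exactly by a combination of guesses followed by one sine neuron of path norm $\pi t/2$, or by one ReLU layer of path norm at most $2t^2$. In both cases $|F(0)| \le 1$.
    \item If the label function is chosen uniformly at random, then for suitable answers, an algorithm with $Q$ queries of tolerance $\tau$ reaches loss at most $1/2$ with probability at most $(Q/\tau^2 + 4)/D$.
  \end{enumerate}
  For a fixed and known downstream network, the same holds with $D = r^t$.
\end{proposition}

\begin{proof}
  For a set $I$ of $t$ blocks and guesses $(k_l)_{l \in I}$, let $y(u) = \prod_{l \in I} u_{l,k_l}$. These functions are orthonormal. With $S = \sum_{l \in I} a_l$, we have
  \[
    \prod_{l \in I} a_l = \sin\left(\frac{\pi}{2}(1 + t - S)\right), \qquad a \in \{-1,1\}^\theta.
  \]
  The piecewise linear interpolation of these values at $S = -t, -t+2, \dots, t$ has the form $(-1)^t + \sum_{j=0}^{t-1} c_j \relu(S + t - 2j)$ with $|c_j| \le 2$. This proves the first property.

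  For the second, fix the random choices of the algorithm. Write each query as $g_0(u) + y g_1(u)$ with $|g_1| \le 1$, and consider the run in which all queries are answered by $\E \, g_0$. By Bessel's inequality, each answer is invalid for at most $1/\tau^2$ label functions. Let $h$ be the output of this run. Clipping it to $[-1,1]$ does not increase the loss, and afterwards the loss is $1 - \E[hy]$. By Bessel's inequality, this is at most $1/2$ for at most four label functions. Thus, for all but $Q/\tau^2 + 4$ label functions, the run is valid and fails. The last claim follows by fixing $I$.
\end{proof}

\end{document}
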